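# Exact Invariance Is Cheaper than Layerwise Equivariance, by One Division

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph network can be made invariant by making every layer equivariant, or by averaging an unconstrained backbone over a frame. Frames can be much cheaper, but they branch on the input. We show that a superpolynomial saving survives when the model must be a polynomial that is exactly invariant on all real inputs. First, we turn any frame that anchors some nodes and averages over the rest into an invariant polynomial network, at a cost polynomial in the frame size. Second, we give an explicit invariant polynomial that has unconstrained networks of polynomial size and constant depth, but needs equivariant networks of size $n^{\Omega(\log n)}$, whatever their activations. Thus there are matrix-symmetric polynomials in VP that are not in symVP. Third, we show that a single division closes the gap: every invariant polynomial in VP is a quotient of two equivariant networks of polynomial size. Consequently, symmetric circuits admit no efficient elimination of divisions, and VP ≠ VNP is equivalent to a symmetric lower bound for one explicit multiple of the permanent.

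## 1 Introduction

There are two standard ways to build permutation symmetry into a model. Message-passing networks and their higher-order relatives make each layer equivariant. Frame averaging [2] leaves the backbone unconstrained and averages it over a few input-dependent orderings. Ma et al. [1] reduced frames to canonicalizations, traced the weakness of SignNet to inputs that cannot be canonicalized equivariantly, and proposed canonicalization as a common language for the two approaches.

Such a unification should say when one approach can simulate the other efficiently. For discrete algorithms the answer is classical. The graphs of Cai, Fürer and Immerman [4] are easy to distinguish, yet they defeat all small equivariant networks. The algorithms that distinguish them branch on the input, and canonicalization is discontinuous in general [3]. Interpolating such an algorithm gives a polynomial that is guaranteed to be invariant only on 0/1 inputs.

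This leaves a basic question. *If an exactly invariant polynomial has a small network, does it have a small equivariant network?* In algebraic complexity, equivariant networks are called symmetric circuits. The permanent needs exponentially large symmetric circuits [5], so a positive answer would prove VP ≠ VNP. The answer is positive for symmetric polynomials of a vector [10] and for the determinant [5]. Under a hardness assumption, it is also positive for homomorphism polynomials [8]. To our knowledge, the question was open for $S_n$ acting on real matrices.

In this paper, we show that the answer is no, and that it becomes yes once one division is allowed. The starting point is a contrast in [1, Section 4]: a basis of an eigenspace can always be chosen using node indices, but not always equivariantly. We use indices to choose a basis for the small space that a frame leaves unresolved, and then compute something independent of that basis. This gives three results.

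- **Frames can be made polynomial** at a cost polynomial in their size, when they anchor some nodes and average over the others (Theorem 3.1).
- **Equivariant networks cannot match this.** An explicit invariant has networks of size $2^{O(m)}n^{O(1)}$ but needs equivariant networks of size $(n/m)^{\Omega(m)}$ (Theorem 3.2).
- **One division restores equality** for every invariant of polynomial degree (Theorem 4.1).

All results are unconditional. Proofs are in Appendix A, and Appendix B credits the techniques they use.

## 2 Preliminaries

An input is a matrix $X\in\mathbb R^{n\times n}$. We identify permutations with permutation matrices. A function $f$ is *invariant* if $f(\pi X\pi^\top)=f(X)$ for all $\pi\in S_n$. It is *matrix-symmetric* if $f(\pi X\rho^\top)=f(X)$ for all $\pi,\rho\in S_n$. We write $\mathbf 1$ for the all-ones vector, and $\operatorname{per}X[S,S']$ for the permanent of the submatrix with rows $S$ and columns $S'$.

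### 2.1 Polynomial Networks

A *polynomial network*, or arithmetic circuit, is a directed acyclic graph whose sources are variables or real constants. Every other gate computes a linear combination or a product of its children. Fan-in is unbounded, and the *size* is the number of wires. A *rational network* may also divide. VP is the class of polynomial families whose degree and network size are polynomially bounded.

We use Strassen's elimination of divisions in the following form. It is obtained by replacing each gate with its truncated Taylor series.

**Lemma 2.1** (Strassen [11]). *Suppose a rational network of size $s$ in $N$ variables has no zero denominator at a point $x_0$. Then the degree-$K$ Taylor polynomial of its output at $x_0$ has a polynomial network of size $\operatorname{poly}(s,N,K)$.*

### 2.2 Equivariant Networks

Our lower bound holds in a much more general model. A *network* has one input gate for each entry $X_{ij}$. Its wires carry labels, and parallel wires are allowed. Every other gate is labelled by an arbitrary function, which it applies to the multiset of incoming pairs (wire label, value).

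The network is *equivariant* if $S_n$ acts on it by label-preserving automorphisms, where $\pi$ sends the gate $X_{ij}$ to $X_{\pi(i)\pi(j)}$ and fixes the output. The value of a gate $\gamma$ then satisfies

$$
\operatorname{val}(\pi\gamma,\pi X\pi^\top)=\operatorname{val}(\gamma,X). \tag{1}
$$

The *orbit size* is the size of the largest orbit of gates. If neurons are indexed by channels and by tuples of at most $r$ nodes, it is at most $n^r$, regardless of depth and number of channels.

This model contains the symmetric circuits of [5], which only require each permutation to extend to some automorphism. Merging gates with the same label and the same labelled children makes the extension unique, and so gives an action. The class symVP [8] consists of families with arithmetic circuits of polynomial orbit size that are symmetric under $S_n\times S_n$. Such circuits are in particular equivariant in our sense.

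## 3 Invariance without Layerwise Equivariance

### 3.1 A Reduction from Frames to Invariant Polynomials

The graph frames of [1, 2] score the nodes and average over the orderings of ties. Suppose the scores identify $\ell=n-m$ nodes and leave $m$ nodes free, where $1\le m<n$. We record this in a feature matrix $C\in\mathbb R^{n\times\ell}$, and call $C$ *anchored* if its columns are distinct standard basis vectors.

For anchored $C$, let the frame $\mathcal F(C)$ consist of the $m!$ permutation matrices whose first $\ell$ columns are $C$. The frame average of a backbone $\phi$ is

$$
\Phi_{\mathrm{FA}}(X,C)=\frac1{m!}\sum_{R\in\mathcal F(C)}\phi(R^\top XR).
$$

The obvious invariant polynomial extension of this function sums over all $n^m$ tuples of nodes, since a polynomial cannot branch on which nodes are free. The following theorem avoids that sum.

**Theorem 3.1.** *Let $\phi$ have degree $D\ge1$ and a polynomial network of size $s$. There is a polynomial $F(X,C)$, of degree $\operatorname{poly}(n,D)$ and with a polynomial network of size $\operatorname{poly}(m!,n,s,D)$, such that:*

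1. *$F(\pi X\pi^\top,\pi C)=F(X,C)$ for all $\pi\in S_n$ and all real $X,C$;*
2. *$F(X,C)=\Phi_{\mathrm{FA}}(X,C)$ whenever $C$ is anchored.*

The computation takes place in the $m$-dimensional eigenspace $\ker(CC^\top)$. We obtain a basis by projecting coordinate axes onto it, as in the canonicalization *without* permutation equivariance in [1, Algorithm 2]. The hidden values depend on the numbering of the nodes, but the output does not. Lemma 2.1 then removes the singularities of this choice of basis.

### 3.2 A Separation from Equivariant Networks

We now give an explicit polynomial for which the overhead drops from $\operatorname{poly}(m!)$ to $2^{O(m)}$. For $y\in\mathbb R^n$ and $S\subseteq[n]$, put

$$
\omega_S(y)=\prod_{i\notin S}y_i^2\prod_{\substack{i<j\\ i,j\notin S}}(y_i-y_j)^2 .
$$

This weight is nonzero exactly when the nodes outside $S$ have distinct nonzero scores. As scores we use the shifted row and column sums

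$$
y=X\mathbf 1-\tau\mathbf 1,\qquad z=X^\top\mathbf 1-\tau\mathbf 1,\qquad \tau=4+\lfloor (n-m)/2\rfloor .
$$

Define

$$
f_{n,m}(X)=\sum_{|S|=|S'|=m}\omega_S(y)\,\omega_{S'}(z)\operatorname{per}X[S,S']. \tag{2}
$$

This polynomial is matrix-symmetric and has degree at most $3n^2$.

**Theorem 3.2.** *Let $m\le n$ be a positive multiple of $16$.*

1. *$f_{n,m}$ has a polynomial network of constant depth and size $64^m n^{O(1)}$.*
2. *There are two simple undirected graphs on $n$ nodes on which $f_{n,m}$ takes different values, but on which every equivariant network of orbit size less than $\binom{n}{\lceil m/600\rceil}$ has the same output.*

Take $m=16\lceil(\log_2 n)/16\rceil$, and note that (2) is itself an equivariant network of size $n^{O(m)}$. We obtain the following.

**Corollary 3.3.** *There is a matrix-symmetric family with polynomial networks of polynomial size and constant depth whose smallest equivariant networks have size $n^{\Theta(\log n)}$. In particular, this family is in VP and not in symVP.*

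The lower bound concerns just two graphs, so it also rules out approximation to arbitrary precision. An equivariant architecture needs tensors of order $\Omega(\log n)$ even to distinguish them.

## 4 Closing the Gap with One Division

The graphs in Theorem 3.2 have tied node scores. We next show that ties are the only obstacle, for every invariant polynomial. For $y\in\mathbb R^n$, write

$$
V(y)=(y_i^{\,a})_{i\in[n],\,0\le a<n},\qquad
p(y)=\Bigl(\sum_i y_i^{\,a}\Bigr)_{1\le a\le n},\qquad
\Delta(y)=\prod_{i<j}(y_i-y_j)^2 .
$$

**Theorem 4.1.** *Let $f$ be an invariant polynomial of degree $D\ge1$ with a polynomial network of size $s$. There is a polynomial network $g$ of size $\operatorname{poly}(n,s,D)$ such that, for all $X$ and $y$,*

$$
\Delta(y)^D f(X)=g\bigl(p(y),\,V(y)^\top XV(y)\bigr).
$$

*If $f$ is matrix-symmetric, there is likewise such a network with*

$$
\Delta(y)^D\Delta(z)^D f(X)=g\bigl(p(y),\,p(z),\,V(y)^\top XV(z)\bigr).
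$$

The proof adapts an argument of Bläser and Jindal [10]. It canonicalizes only near one score vector, and reads off $g$ from a Taylor expansion there.

Substitute $y=X\mathbf 1$ and, in the second case, $z=X^\top\mathbf 1$. The arguments of $g$ are then computed by two rounds of message passing followed by sum pooling. Every gate of $g$ is fixed by the group. The denominator is also computed equivariantly, since $\Delta(y)=\pm\prod_{i\ne j}(y_i-y_j)$. Together with Corollary 3.3, this gives the following.

**Corollary 4.2.** *Every invariant family in VP is a quotient of two families with equivariant polynomial networks of polynomial size, polynomial degree and orbit size at most $n^2$. For matrix-symmetric families, both networks can be made symmetric under $S_n\times S_n$. Hence symVP is not closed under exact division.*

Unconstrained circuits are closed under exact division by Lemma 2.1. This difference locates what the symmetric lower bound for the permanent [5] leaves to be proved.

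**Corollary 4.3.** *Over $\mathbb R$, VP ≠ VNP if and only if $\Delta(X\mathbf 1)^n\operatorname{per}X$ has no equivariant polynomial networks of polynomial size.*

By Theorem 4.1, this multiple of the permanent has equivariant networks of orbit size at most $n^2$. Lower bounds on orbit size therefore cannot settle the question.

## 5 Conclusion and Discussion

The advantage of frames over equivariant layers does not depend on discontinuity. It persists for exactly invariant polynomials. For these targets it is confined to inputs with tied node scores, since one equivariant network with a final division is exact everywhere else.

Our results have two limitations. First, the gap we prove is quasipolynomial, and we do not know whether it can be exponential. A general quasipolynomial simulation would, by [5], imply VP ≠ VNP. Second, we count exact arithmetic operations. The constructions rely on large cancellations, and we make no claim about their numerical stability or trainability.

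# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

By the standard homogenization [11], the homogeneous components of $\phi$ of degrees $1,\dots,D$ have a network of size $\operatorname{poly}(s,D)$ of the following form. It has no constant gates, its products have two children, and each gate has a formal degree between $1$ and $D$. The children of a linear gate all have the same degree as that gate.

**An invariant rational function.** For $C$ of rank $\ell$, let

$$
P=I-C(C^\top C)^{-1}C^\top .
$$

This is an orthogonal projection of rank $m$. Let $\Pi=P^{\otimes m}$ act on real functions of $u\in[n]^m$. For two such functions define $\alpha*\beta=\Pi(\alpha\beta)$, where $\alpha\beta$ is the pointwise product. We do not need $*$ to be associative. Put

$$
R(u)=[\,C,e_{u_1},\dots,e_{u_m}\,],\qquad \xi_{ij}(u)=\bigl(R(u)^\top XR(u)\bigr)_{ij}.
$$

Define $F_0(X,C)$ in three steps.

1. Run the homogeneous network on the inputs $\Pi\xi_{ij}$, using $*$ for products. Add its outputs and the function $\phi(0)\,\Pi\mathbf 1$.
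2. For each pair $a<b$ in $[m]$, in a fixed order, multiply the result by $\Pi(\mathbb 1[u_a\ne u_b])$, again using $*$.
3. Sum over $u\in[n]^m$ and divide by $m!$.

Each step commutes with relabelling the nodes, so $F_0$ is invariant.

If $C$ is anchored, $P$ is the coordinate projection onto the free nodes. Then $\Pi$ sets a function to zero outside the tuples of free nodes, and on those tuples Step 1 computes $\phi(R(u)^\top XR(u))$. Step 2 keeps the injective tuples. Hence $F_0=\Phi_{\mathrm{FA}}$.

**Clearing denominators.** A gate of degree $r$ is a linear combination of binary product trees with $r$ leaves. Its value therefore has degree at most $(2r-1)m$ in $P$, and at most $3r$ in the remaining occurrences of $X$ and $C$. Each product in Step 2 adds $2m$ to the degree in $P$. So $F_0$ has degree at most $\kappa=2Dm+m^3$ in $P$.

Let $\delta=\det(C^\top C)$. Both $\delta$ and the entries of $\delta P$ are polynomials of degree $2\ell$. Thus $F=\delta^\kappa F_0$ is a polynomial of degree at most $2\ell\kappa+3D$. It is invariant for $C$ of full rank, and hence everywhere. On anchored inputs $\delta=1$, so both conclusions hold.

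**Computing $F$.** Let

$$
B=P\,[e_{\ell+1},\dots,e_n],\qquad B^+=(B^\top B)^{-1}B^\top .
$$

Whenever $B$ has rank $m$, we have $P=BB^+$ and $B^+P=B^+$. Each intermediate function $\alpha$ lies in the range of $\Pi$, so we can store it as the $m^m$ numbers $(B^+)^{\otimes m}\alpha$.

In these coordinates, $*$ is the $m$-th tensor power of the bilinear map with coefficients

$$
\mu_{cab}=\sum_{i=1}^n B^+_{ci}B_{ia}B_{ib}.
$$

Once $\mu$ is known, each product costs $m^{O(m)}$ operations.

Each of the functions $\xi_{ij}$, $\mathbf 1$ and $\mathbb 1[u_a\ne u_b]$ depends on at most two entries of $u$. The coordinates of its projection are thus the tensor product of an array of order at most two, computable in $\operatorname{poly}(n)$ operations, with copies of $B^+\mathbf 1$. Step 3 is contraction with $(B^\top\mathbf 1)^{\otimes m}$.

Since $m^m\le(m!)^2$, this gives a rational network for $F$ of size $\operatorname{poly}(m!,n,s,D)$. At $C=[e_1,\dots,e_\ell]$, both $C^\top C$ and $B^\top B$ are identity matrices. Gaussian elimination without pivoting therefore computes the two inverses and $\delta$ with no zero denominator at this point. Apply Lemma 2.1 with $K=2\ell\kappa+3D$. ∎

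### A.2 Proof of Theorem 3.2, Part 1

Put

$$
Q(u_1,\dots,u_m)=\prod_{a<b}(u_a-u_b)^2,\qquad d_i(y)=y_i^2\prod_{j\ne i}(y_i-y_j)^2 .
$$

For $|S|=m$ we have the identity

$$
\omega_S(y)=\frac{\omega_\varnothing(y)\,Q(y_S)}{\prod_{i\in S}d_i(y)}. \tag{3}
$$

Indeed, a factor $(y_i-y_j)^2$ with both indices in $S$ occurs twice in the numerator and twice in the denominator. With exactly one index in $S$, it occurs once in each, as does $y_i^2$ for $i\in S$. The remaining factors form $\omega_S(y)$.

Let $U$ be the space of univariate polynomials of degree at most $2m-2$. The polynomial $Q$ lies in $\operatorname{Sym}^m U$. This space has dimension $\binom{3m-2}{m}\le 8^m$ and is spanned by the tensors $q^{\otimes m}$ with $q\in U$. Hence there are at most $8^m$ scalars $c_\alpha$ and polynomials $q_\alpha\in U$ such that

$$
Q(u_1,\dots,u_m)=\sum_\alpha c_\alpha\prod_{a=1}^m q_\alpha(u_a). \tag{4}
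$$

We claim that

$$
f_{n,m}(X)=\frac{\omega_\varnothing(y)\,\omega_\varnothing(z)}{m!}\sum_{\alpha,\beta}c_\alpha c_\beta\left(\sum_{i,j}\frac{q_\alpha(y_i)\,X_{ij}\,q_\beta(z_j)}{d_i(y)\,d_j(z)}\right)^{m}. \tag{5}
$$

Expanding the power and using (4), the sum over $\alpha,\beta$ becomes

$$
\sum_{i_1,\dots,i_m}\ \sum_{j_1,\dots,j_m}Q(y_{i_1},\dots,y_{i_m})\,Q(z_{j_1},\dots,z_{j_m})\prod_{a=1}^m\frac{X_{i_aj_a}}{d_{i_a}(y)\,d_{j_a}(z)} .
$$

A tuple with a repeated index contributes zero. For fixed index sets $S$ and $S'$, the products $\prod_aX_{i_aj_a}$ sum to $m!\operatorname{per}X[S,S']$. Now (3) gives (5).

It remains to remove the divisions in constant depth. Let $X_0=\operatorname{diag}(\tau+1,\dots,\tau+n)$. At this point $y=z=(1,\dots,n)$, so each denominator $d\in\{d_i(y),d_j(z)\}$ has a nonzero value $d_0$. Put $K=3n^2$, and replace each $1/d$ in (5) by

$$
\frac1{d_0}\sum_{r=0}^{K}\Bigl(1-\frac d{d_0}\Bigr)^r .
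$$

The result is a polynomial $\tilde f$ of degree at most $K'=n^{O(1)}$, with a constant-depth network of size $64^mn^{O(1)}$. The difference $\tilde f-f_{n,m}$ vanishes to order $K+1$ at $X_0$.

Since $\deg f_{n,m}\le K$, the value $f_{n,m}(X)$ is the sum of the coefficients of $\lambda^0,\dots,\lambda^K$ in $\tilde f(X_0+\lambda(X-X_0))$. By interpolation, this sum is a fixed linear combination of the values at $\lambda=0,1,\dots,K'$. ∎

### A.3 Proof of Theorem 3.2, Part 2

Put $t=m/8$, which is even, and $k=\lceil m/600\rceil$. Then $k\le n/4$ and $2(k-1)<t/37$.

**The base graph.** By [14], there is a 3-regular bipartite multigraph $H$ on $t$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt2$. Every set $U$ of at most $t/2$ vertices therefore has at least $\frac{3-2\sqrt2}{2}|U|\ge|U|/12$ outgoing edges.

If $|Z|<t/37$, then $H-Z$ has a component with more than $t/2$ vertices. Otherwise, counting the edges that leave its components would give $(t-|Z|)/12\le3|Z|$. In particular, $H$ is connected.

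Call a vertex *safe for $Z$* if it lies in this large component and on the left side of $H$. Safe vertices exist, because each side has only $t/2$ vertices. A vertex that is safe for $Z$ is safe for every subset of $Z$.

**The two cores.** Let $b=(b_{v,e})$ assign an element of $\mathbb F_2$ to each of the $3t$ incident vertex–edge pairs of $H$. Define a $4t\times4t$ matrix $Y^b$ with entries in $\{0,1\}$ as follows.

- The columns are pairs $(v,x)$, where $x$ is an even-weight binary vector indexed by the three edges at $v$.
- For each vertex $v$ there is a row with ones in the four columns $(v,x)$.
- For each edge $e$ and $\sigma\in\mathbb F_2$ there is a row $(e,\sigma)$. It has a one in column $(v,x)$ exactly when $v$ is an endpoint of $e$ and $x_e+\sigma=b_{v,e}$.

Every row and column has four ones. We use two kinds of permutations.

- The *swap* at $e$ exchanges the two rows of $e$. It flips $b$ at both incidences of $e$.
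- A *translation* at $v$ adds a vector of weight two to $x$ in every column $(v,x)$. It flips $b$ at the corresponding two incidences of $v$.

These generate an abelian group $\Lambda$. A swap is a transposition, and a translation is a product of two transpositions.

**Lemma A.1.** *There is a constant $A$ such that $\operatorname{per}Y^b=A+(-2)^{3t/2}(-1)^{|b|}$, where $|b|$ is the number of ones in $b$.*

*Proof.* Since $H$ is connected, $\Lambda$ realizes every change of $b$ in an even number of places. So the permanent has the form $A+A'\prod\beta_{v,e}$, where $\beta_{v,e}=(-1)^{b_{v,e}}$.

For $v\in e$, write the entry in row $(e,\sigma)$ and column $(v,x)$ as

$$
\tfrac12\bigl(1+\beta_{v,e}(-1)^{\sigma+x_e}\bigr),
$$

and expand the permanent. The coefficient $A'$ collects the terms in which all $3t$ variables $\beta_{v,e}$ have odd degree. Only $3t$ rows contain variables, so each variable occurs exactly once in such a term. In particular, the two rows of each edge are matched to columns at different endpoints.

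For each edge there are two ways to assign its rows to its endpoints, and each has sign $-1$. At each vertex, the three edge rows take three distinct columns, and the vertex row takes the fourth. Let $\chi_1,\chi_2,\chi_3$ be the characters $x\mapsto(-1)^{x_e}$ of the three edges. Each sums to zero over the four columns, and their product is $1$. Inclusion–exclusion gives

$$
\sum_{x,x',x''\text{ distinct}}\chi_1(x)\chi_2(x')\chi_3(x'')=2\sum_x\chi_1(x)\chi_2(x)\chi_3(x)=8 .
$$

Hence $A'=2^{-3t}(-2)^{3t/2}8^t=(-2)^{3t/2}$. ∎

**Adding anchors.** Regard $Y^b$ as a 4-regular bipartite graph on a set $S_0$ of $8t=m$ nodes. Add nodes $w_1,\dots,w_{n-m}$ in order. Join $w_j$ to all earlier nodes, including $S_0$, if $j$ is even, and to none of them if $j$ is odd. Let $X^b$ be the resulting adjacency matrix.

With $h=\lfloor(n-m)/2\rfloor$, the nodes of $S_0$ have degree $h+4=\tau$. The other degrees are

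$$
\deg w_{2a-1}=h-a+1,\qquad \deg w_{2a}=m+h+a-1 .
$$

These are distinct and differ from $\tau$. Thus $y=z$ does not depend on $b$, and $S_0$ is the only $m$-set with $\omega_S(y)\ne0$. It follows that

$$
f_{n,m}(X^b)=\omega_{S_0}(y)^2\,(\operatorname{per}Y^b)^2 .
$$

For each left vertex $v$, fix an incident edge $e_v$. Write $X^v$ for $X^b$ when the only one in $b$ is at $(v,e_v)$, and $X^0$ when $b=0$. The permanents are nonnegative, so Lemma A.1 gives $f_{n,m}(X^0)\ne f_{n,m}(X^v)$.

**Supports of gates.** We use the following case of [13, Theorem 5.2A].

*If $n\ge16$ and $1\le k\le n/4$, every subgroup of $A_n$ of index less than $\binom nk$ contains the pointwise stabilizer in $A_n$ of a set of fewer than $k$ points.*

Consider an equivariant network of orbit size less than $\binom nk$. Its off-diagonal input gates form an orbit of size $n(n-1)$, so $k\ge3$.

Assign each node of $S_0$ to a vertex of $H$. The columns $(v,x)$ and the row $v$ are assigned to $v$, and the rows $(e,\sigma)$ are assigned to the left endpoint of $e$. The group $\Lambda$ preserves this assignment and fixes the added nodes.

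Apply the cited theorem to the stabilizer in $A_n$ of a gate $\gamma$. We obtain a set $Z(\gamma)$ of fewer than $k$ vertices of $H$ with the following property:

$(\ast)$ Every even element of $\Lambda$ that moves no node assigned to $Z(\gamma)$ fixes $\gamma$.

Since $\Lambda$ is abelian, all gates in a $\Lambda$-orbit have the same stabilizer in $\Lambda$. We may therefore choose $Z$ constant on $\Lambda$-orbits. For the output gate take $Z=\varnothing$. For an input gate $X_{ij}$, take the vertices, if any, to which $i$ and $j$ are assigned.

**Lemma A.2.** *If $v$ is safe for $Z(\gamma)$, then $\operatorname{val}(\gamma,X^0)=\operatorname{val}(\gamma,X^v)$.*

*Proof.* We use induction on the depth of $\gamma$. The matrices $X^0$ and $X^v$ differ only between nodes assigned to $v$, which settles the input gates.

Let $\gamma$ be another gate, and let $O$ be a $\Lambda$-orbit containing one of its children. Since $|Z(\gamma)\cup Z(O)|<t/37$, there is a vertex $v'$ that is safe for this union. Both $v$ and $v'$ are safe for $Z(\gamma)$, so a path joins them in $H-Z(\gamma)$. Its length is even, because both are left vertices.

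Compose the swaps at the edges of this path with translations at its vertices, chosen to move the single one in $b$ from $(v',e_{v'})$ to $(v,e_v)$. This gives $\pi\in\Lambda$ with $\pi X^{v'}\pi^\top=X^v$. The permutation $\pi$ is even and moves only nodes assigned to vertices of the path. By $(\ast)$ it fixes $\gamma$, so it permutes the labelled wires from $O$ into $\gamma$.

For every child $\eta\in O$, the induction hypothesis and (1) give

$$
\operatorname{val}(\eta,X^0)=\operatorname{val}(\eta,X^{v'})=\operatorname{val}(\pi\eta,X^v).
$$

Thus the wires from $O$ deliver the same multiset of labelled values on $X^0$ and on $X^v$. This holds for each $O$, so $\gamma$ takes the same value on both inputs. ∎

Applying Lemma A.2 to the output gate completes the proof of Theorem 3.2. ∎

### A.4 Proof of Theorem 4.1

Let $M$ be a matrix of new variables, and define

$$
h(y,M)=\Delta(y)^D\,f\bigl(V(y)^{-\top}MV(y)^{-1}\bigr).
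$$

Since $\Delta=(\det V)^2$, the adjugate formula shows that $h$ is a polynomial of degree at most $K=Dn^2$.

We have $V(\pi y)=\pi V(y)$. Permuting $y$ with $M$ fixed therefore conjugates the argument of $f$ by $\pi$, so $h$ is symmetric in $y$. By the fundamental theorem of symmetric polynomials,

$$
h(y,M)=g(p(y),M)
$$

for a polynomial $g$ of degree at most $K$. Substituting $M=V(y)^\top XV(y)$ gives the required identity when $\Delta(y)\ne0$, and hence everywhere.

It remains to compute $g$. Put $y^*=(1,\dots,n)$ and $w^*=p(y^*)$. The Jacobian $J$ of $p$ at $y^*$ is a row-scaled Vandermonde matrix, so it is invertible. Thus $p$ has an analytic local inverse $\psi$ with $\psi(w^*)=y^*$, and

$$
g(w,M)=h(\psi(w),M)\qquad\text{for $w$ near $w^*$.}
$$

Define

$$
\psi_0(w)=y^*,\qquad \psi_{j+1}(w)=\psi_j(w)-J^{-1}\bigl(p(\psi_j(w))-w\bigr).
$$

The map $y\mapsto y-J^{-1}(p(y)-w)$ fixes $\psi(w)$, and its derivative in $y$ vanishes at $y^*$. By induction, $\psi_j-\psi$ vanishes to order $j+1$ at $w^*$. Hence $g$ is the degree-$K$ Taylor polynomial of $h(\psi_K(w),M)$ at $(w^*,0)$.

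This last function has a rational network of size $\operatorname{poly}(n,s,D)$. It performs $K$ iterations, inverts a Vandermonde matrix by Lagrange interpolation, evaluates $f$ once and multiplies by $\Delta^D$. Its denominators are products of differences of entries of $\psi_K(w)$, which are nonzero at $w^*$. Lemma 2.1 gives the required network for $g$.

If $f$ is matrix-symmetric, start instead from

$$
h(y,z,M)=\Delta(y)^D\Delta(z)^D f\bigl(V(y)^{-\top}MV(z)^{-1}\bigr).
$$

This polynomial has degree at most $2Dn^2$ and is symmetric in $y$ and in $z$ separately. Apply the same iteration to both vectors, with $K=2Dn^2$. ∎

### A.5 Proof of Corollary 4.3

The permanent is VNP-complete [18], so VP = VNP exactly when it has polynomial networks of polynomial size. If it does, Theorem 4.1 with $y=X\mathbf 1$ and $D=n$ gives equivariant networks of polynomial size for $\Delta(X\mathbf 1)^n\operatorname{per}X$.

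Conversely, given such networks, divide by $\Delta(X\mathbf 1)^n$. The denominator is nonzero at $\operatorname{diag}(1,\dots,n)$, so Lemma 2.1 with $K=n$ gives polynomial networks of polynomial size for the permanent. ∎

## B Related work

### B.1 Equivariant learning and canonicalization

Frame averaging is due to Puny et al. [2], and its reduction to canonicalization to Ma et al. [1]. Dym, Lawrence and Siegel [3] restore continuity by using weighted frames. Theorem 3.1 gives a polynomial model, but it rewrites the backbone and matches the frame average only on anchored inputs. Hordan, Dym and Seppelt [19] use canonicalization to overcome Weisfeiler–Leman lower bounds on weighted graphs with simple spectrum. An explicit embedding of standard architectures into symmetric circuits appears in [20].

### B.2 Symmetric circuits

The closest earlier separation we know is that of Dawar and Wilsenach [6]: the determinant needs exponential circuits when they must be symmetric under $A_n\times A_n$. The determinant is not matrix-symmetric, however, and under simultaneous permutations it has small symmetric circuits in characteristic zero [5]. Later work characterizes polynomial orbit size through homomorphism polynomials [7] and separates symmetric classes from one another [8, 9]. Corollary 3.3 separates symVP from unconstrained circuits of constant depth.

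### B.3 Sources of the techniques

The cores in Appendix A.3 follow the perfect-matching construction of [5], which builds on [4]. The support argument follows [5, 12]. We included proofs because we need the bound $\binom n{\Omega(m)}$ when only $m$ of the $n$ nodes carry the construction.

Identity (3) is the particle–hole duality of discrete orthogonal polynomial ensembles [17]. Squared determinants are used to discard repeated indices in [16], and their expansion into few powers appears in [15]. Theorem 4.1 combines the local inversion method of [10] with the classical use of a covariant basis to obtain invariant coordinates.

The new step in the separation is to combine the duality (3) with elimination of divisions. The equivariant formula (5) is singular on the hard graphs, but the function it defines is a polynomial. An unconstrained network can therefore evaluate it on those graphs by expanding around an asymmetric input.
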